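# A short proof of the global convergence of the grey wolf optimizer under stagnation assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary and self-contained proof of the result of Wang and Shi that the grey wolf optimizer (GWO) under stagnation assumption finds the global optimum with probability tending to 1. Firstly, the global searching ability and the probability-1 global convergence are stated as two propositions. Then, one fixed choice of the random coefficients is shown to carry every starting point to the target. Next, both propositions are deduced from this observation and a bound on the second moment. No higher moment, limit distribution or general convergence criterion is needed. Finally, the exceptional case in which the three leaders share a zero coordinate is settled. The original statements can fail in this case, and we determine exactly when they hold.

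## 1. Introduction

Meta-heuristic algorithms search for an optimum by random sampling, and a basic question about any of them is whether a long enough run comes close to the global optimum. In the grey wolf optimizer (GWO) [1], each agent is resampled around the three best solutions, called the leaders. The answer is not obvious for this algorithm, because each new sample has a bounded range and the parameter controlling this range decreases to zero.

Wang and Shi studied the question under the stagnation assumption, which keeps the leaders fixed. Their part I [2] describes the support and shape of the sampling density, derives a recursion for its central moments, and proves order-1 and order-2 stability. Their part II [3], the work closest to ours, shows that the eighth moment diverges in the early stage of a long run. From this they infer that a single-peak limit density vanishes nowhere, and they conclude by the criterion of Solis and Wets [4]. We know of no other proof of their result.

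The Solis–Wets criterion is the usual tool in this area; it has also been applied to particle swarms [5] and the bat algorithm [6], for example. Markov chain theory offers a different pattern, going back to Harris: a moment bound keeps the process in a bounded set most of the time, and each visit to that set gives a fixed chance of success [7-8]. Such a chance is often obtained by treating the noise as a control [7, chapter 7]. This device was developed for stochastic optimization algorithms by Chotard and Auger [9] and applied to CMA-ES by Gissler et al. [10]. We borrow these two ideas, but use no theorem from these works.

What makes the proof short is that the control problem of the GWO has an explicit solution. Zero coefficients send every point to the mean of the leaders, and from there an agent can be moved along a straight line to any target. The same controls therefore serve all starting points and all iterations in the first half of the run.

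Section 2 recalls the algorithm, and section 3 states the two propositions. Section 4 proves the probability-1 global convergence. Section 5 treats the exceptional positions of the leaders and compares the argument with [3], and section 6 concludes. All remaining proofs are in the Appendix.

## 2. A summary of the GWO under stagnation assumption

We use the model of [3]. The leaders $\mathbf p_1,\mathbf p_2,\mathbf p_3\in\mathbb R^D$ are fixed, so the agents do not interact, and it suffices to follow one of them. Its position $\mathbf x(t)$, $1\le t\le T$, is updated by

$$x_j(t+1)=\frac13\sum_{k=1}^3\Big(p_{kj}+A_{kj}\,\big|C_{kj}p_{kj}-x_j(t)\big|\Big),\qquad j=1,\dots,D, \tag{2.1}$$

where $A_{kj}\sim U[-a,a]$, $C_{kj}\sim U[0,2]$ and $a=a(t)=2(1-t/T)$. All coefficients are independent and are drawn afresh at each iteration. The leaders and $\mathbf x(1)$ are given and do not depend on $T$. Further notation is listed in Table I.

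Table I Nomenclature

| Variable | Meaning |
|---|---|
| $\mathbf c$ | Mean of the leaders, $\frac13\sum_k\mathbf p_k$ |
| $\mathbf y(t)$ | Centered position, $\mathbf x(t)-\mathbf c$ |
| $b_j$ | $\frac13\sum_k\lvert p_{kj}\rvert$ |
| $M$ | $\max_{k,j}\lvert p_{kj}\rvert$ |
| $\mathcal F_t$ | History of the agent up to iteration $t$ |
| $\lVert\cdot\rVert$ | Euclidean norm |

In centered form, Eq. (2.1) reads

$$y_j(t+1)=\frac13\sum_{k=1}^3A_{kj}\,\big|C_{kj}p_{kj}-c_j-y_j(t)\big|. \tag{2.2}$$

## 3. Mathematical modelling of the global convergence

### 3.1 Problem formulation

Let $f$ be continuous with global minimizer $\mathbf x_g$. For every $\varepsilon>0$, the set $\{\mathbf x: f(\mathbf x)\le f(\mathbf x_g)+\varepsilon\}$ contains a box

$$S_0=\prod_{j=1}^D[lb_j,ub_j],\qquad lb_j<ub_j.$$

As in [3], the optimum counts as found once a point of $S_0$ has been sampled. Let $\tau$ be the first iteration with $\mathbf x(t)\in S_0$, and put $\tau=\infty$ if there is none.

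We call dimension $j$ *degenerate* if $b_j=0$, that is, if $p_{1j}=p_{2j}=p_{3j}=0$. When the leaders come from a uniformly sampled initial population, almost surely no dimension is degenerate.

### 3.2 The two propositions

**Proposition 1** (global searching ability)

Suppose that no dimension is degenerate. For every $\mathbf x(1)$ and every box $S_0$, there exist $t_0$ and $\gamma>0$, independent of $T$, such that

$$\mathbb P\{\mathbf x(t)\in S_0\}\ge\gamma\qquad\text{whenever } t_0\le t\le T/2. \tag{3.1}$$

**Proposition 2** (probability-1 global convergence)

Suppose that no dimension is degenerate. For every $\mathbf x(1)$, every box $S_0$ and every $\theta\in(0,\frac12]$,

$$\lim_{T\to\infty}\mathbb P\{\tau\le\theta T\}=1. \tag{3.2}$$

Proposition 1 of [3] asserts only that the probability in Eq. (3.1) is positive. Proposition 2 of [3], its main theorem, corresponds to $\theta=0.05$. The restriction $\mathbf x(1)\ne\mathbf c$ made there is not needed here.

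Degenerate dimensions are not excluded in [3], but some condition on them is necessary. If $\mathbf p_k=(k,0)$ and $\mathbf x(1)=(4,0)$, the agent stays on the first axis and never enters $[1,2]^2$. Proposition 3 in section 5.1 proves the statements of [3] in every degenerate case in which they are true, so no valid case is lost.

**Remark 1**

The main theorem is displayed in [3] as $\lim_{t\to\infty}\mathbb P\{\mathbf x_i(t)\in S_0\}=1$. This cannot refer to the current position of an agent that keeps moving, since it would then hold for two disjoint boxes at once. Sections 3.2, 4.1 and 4.2 of [3] make clear that it means the probability of having found $S_0$ by iteration $\lfloor0.05T\rfloor$, as $T\to\infty$. This is Eq. (3.2). In particular, if the best solution is updated whenever some agent finds $S_0$, as in Eq. (4.4) of [3], then it lies in $S_0$ with probability tending to 1.

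## 4. Probability-1 global convergence analysis

### 4.1 Reaching the target from a bounded set

The first lemma gives the agent a fixed chance of success whenever it is within a given distance of $\mathbf c$.

**Lemma 1**

Suppose that no dimension is degenerate, and fix $S_0$. There is an integer $m\ge2$ with the following property. For every $R>0$ there is $\delta\in(0,1)$ such that, for all $t$ and $T$ with $t+m\le T/2$,

$$\mathbb P\{\mathbf x(t+m)\in S_0\mid\mathcal F_t\}\ge\delta\qquad\text{on the event }\|\mathbf y(t)\|\le R.$$

### 4.2 Second moment of the position

The second lemma shows that the agent is unlikely to be far from $\mathbf c$. It is a crude form of the order-2 stability of [2], and is proved directly in the Appendix.

**Lemma 2**

For arbitrary leaders and all $1\le t\le T$,

$$\mathbb E\|\mathbf y(t)\|^2\le K:=\max\{\|\mathbf y(1)\|^2,\ 72DM^2\}.$$

Consequently $\mathbb P\{\|\mathbf y(t)\|>R\}\le K/R^2$ for every $R>0$.

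### 4.3 Proof of proposition 2

Fix $R>0$, and take $m$ and $\delta$ from lemma 1. Put $t_l=1+lm$ and $q_l=\mathbb P\{\tau>t_l\}$ for $l\ge0$. The event $\{\tau>t_l\}$ belongs to $\mathcal F_{t_l}$. As long as $t_{l+1}\le T/2$, lemmas 1 and 2 therefore give

$$q_l-q_{l+1}\ \ge\ \delta\,\mathbb P\{\tau>t_l,\ \|\mathbf y(t_l)\|\le R\}\ \ge\ \delta\,(q_l-K/R^2).$$

This says that $q_{l+1}-K/R^2\le(1-\delta)(q_l-K/R^2)$. Iterating up to $l=\lfloor(\theta T-1)/m\rfloor$, we obtain for $T\ge1/\theta$

$$\mathbb P\{\tau>\theta T\}\le\frac K{R^2}+(1-\delta)^{\lfloor(\theta T-1)/m\rfloor}. \tag{4.1}$$

Let $T\to\infty$ and then $R\to\infty$. □

## 5. Discussions

### 5.1 Degenerate dimensions

In a degenerate dimension the update is purely multiplicative, and the coordinate is attracted to 0. The next proposition shows that this is the only obstruction.

**Proposition 3**

Let the leaders be arbitrary, and let $J$ be the set of degenerate dimensions.

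(1) Suppose that $0\in[lb_j,ub_j]$ for every $j\in J$ with $x_j(1)=0$. Then there is $t_0$ such that $\mathbb P\{\mathbf x(t)\in S_0\}>0$ whenever $T\ge4t_0$ and $t_0\le t\le T/2$. If the condition fails, this probability is always 0.

(2) Apart from the trivial case $\mathbf x(1)\in S_0$, Eq. (3.2) holds if and only if $0\in[lb_j,ub_j]$ for every $j\in J$.

### 5.2 Comparison with the original argument

The argument of [3] uses the symmetry and single-peak shape of the sampling density and the recursion for all even moments, both taken from [2]. It then needs a closed form for a double binomial sum, the monotonicity of the resulting thresholds, a limit density, and the criterion of [4]. None of these appears here. Lemma 1 rests on the triangle inequality and continuity, and lemma 2 on the variance of a uniform variable.

The present argument also accounts for the dependence between iterations. Lemma 5 of [3] concerns the product over $t$ of the unconditional probabilities of missing $S_0$. Successive positions are dependent, so this product need not equal the probability of missing $S_0$ at every iteration. Lemma 1 is conditional on the past, which allows Eq. (4.1) to bound the latter probability directly.

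## 6. Conclusion

Under the stagnation assumption, the global searching ability and the probability-1 global convergence of the GWO both follow from one explicit path to the target and a bounded second moment. A single agent and any fixed initial fraction of the run are enough. The only exceptions come from a coordinate that vanishes in all three leaders, and these have been classified. Like the theorem of [3], our results concern fixed leaders, and no claim is made about the GWO with moving leaders.

## Appendix

### Proof of lemma 1

We first regard the coefficients in Eq. (2.2) as controls, to be chosen with $A_{kj}\in[-1,1]$ and $C_{kj}\in[0,2]$.

*One step can move a coordinate $y_j$ to any $u$ with $|u|\le|y_j|+b_j$.* Write $y_j=\sigma|y_j|$ with $\sigma=\pm1$, and choose $C_{kj}=1-\sigma\operatorname{sgn}p_{kj}$. Then $\frac13\sum_kC_{kj}p_{kj}=c_j-\sigma b_j$, and the triangle inequality gives

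$$w:=\frac13\sum_{k=1}^3|C_{kj}p_{kj}-c_j-y_j|\ \ge\ |\sigma b_j+y_j|=b_j+|y_j|>0 .$$

The choice $A_{1j}=A_{2j}=A_{3j}=u/w\in[-1,1]$ now produces $u$.

Let $\mathbf c+\mathbf z$ be the center of $S_0$, and choose $m\ge2$ with $|z_j|\le(m-1)b_j$ for all $j$. Every starting point $\mathbf y$ can then be moved in $m$ steps along

$$\mathbf y\ \to\ \mathbf 0\ \to\ \frac{\mathbf z}{m-1}\ \to\ \frac{2\mathbf z}{m-1}\ \to\ \cdots\ \to\ \mathbf z .$$

For the first step we set all coefficients equal to 0. The whole list of controls is therefore a point $\omega^*$ of $\Omega=([-1,1]\times[0,2])^{3Dm}$ that does not depend on $\mathbf y$.

Let $F(\mathbf y,\omega)$ be the result of $m$ steps of Eq. (2.2) from $\mathbf y$ with coefficients $\omega$. This map does not depend on $t$ or $T$. It is uniformly continuous on the compact set $\{\|\mathbf y\|\le R\}\times\Omega$, and $F(\mathbf y,\omega^*)=\mathbf z$ for all $\mathbf y$. Hence $\omega^*$ has a relatively open neighborhood $V$ in $\Omega$ such that

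$$\mathbf c+F(\mathbf y,\omega)\in S_0\qquad\text{for all }\|\mathbf y\|\le R,\ \omega\in V.$$

Since $\Omega$ is a box, $V$ has positive volume.

If $t+m\le T/2$, then $1\le a\le2$ at iterations $t,\dots,t+m-1$. The random coefficients of these iterations are independent of $\mathcal F_t$, and their joint density is at least $8^{-3Dm}$ on $\Omega$. So $\delta=8^{-3Dm}\operatorname{vol}(V)$ has the required property. □

### Proof of lemma 2

Given $\mathcal F_t$ and the $C_{kj}$, the $A_{kj}$ are independent with mean 0 and variance $a^2/3\le4/3$. Since $|C_{kj}p_{kj}-c_j|\le3M$, Eq. (2.2) gives

$$\mathbb E\big[y_j(t+1)^2\mid\mathcal F_t\big]\le\frac49\big(|y_j(t)|+3M\big)^2\le\frac89y_j(t)^2+8M^2 .$$

Summing over $j$ and taking expectations yields $\mathbb E\|\mathbf y(t+1)\|^2\le\frac89\mathbb E\|\mathbf y(t)\|^2+\frac19K$. The first claim follows by induction, and the second by Markov's inequality. □

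### Proof of proposition 1

Apply lemma 1 with $R^2=2K$, and put $t_0=m+1$. For $t_0\le t\le T/2$, lemma 2 gives

$$\mathbb P\{\mathbf x(t)\in S_0\}\ge\delta\,\mathbb P\{\|\mathbf y(t-m)\|\le R\}\ge\delta/2 .\qquad\square$$

### Proof of proposition 3

For $j\in J$, Eq. (2.1) becomes

$$x_j(t+1)=\bar A_j\,|x_j(t)|,\qquad\bar A_j=\tfrac13(A_{1j}+A_{2j}+A_{3j}).$$

The variable $\bar A_j$ is symmetric, has support $[-a,a]$, and has variance $a^2/9\le4/9$.

(1) The dimensions evolve independently, and proposition 1 covers those outside $J$. Let $j\in J$. If $x_j(1)=0$, then $x_j(t)=0$ for all $t$, which accounts for the stated condition. Otherwise we use the growth of the range, as in [3]. For $t\ge2$, the support of $x_j(t)$ is the interval with center 0 and radius $|x_j(1)|\prod_{s=1}^{t-1}a(s)$. If $T\ge4t_0$ and $t_0\le t\le T/2$, this radius is at least $1.5^{t_0-1}|x_j(1)|$. For large $t_0$ the support thus contains $[lb_j,ub_j]$, which then has positive probability.

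(2) Suppose that $0\in[lb_j,ub_j]$ for all $j\in J$. Let $S_0'$ be the union of the $2^{|J|}$ images of $S_0$ under sign changes of the coordinates in $J$. It is a box whose center has coordinate $0=c_j$ for each $j\in J$. The proof of lemma 1 therefore applies to $S_0'$, with all controls equal to 0 in these dimensions. The conditional law of $\mathbf x(t+m)$ given $\mathcal F_t$ is invariant under the sign changes, so lemma 1 holds for $S_0$ with $2^{-|J|}\delta$ in place of $\delta$. Section 4.3 now gives Eq. (3.2) without change.

Conversely, suppose that for some $j\in J$ the interval $[lb_j,ub_j]$ is at distance $d>0$ from 0. The event $G=\{|x_j(2)|\le d/2\}$ has probability at least $\eta>0$, where $\eta$ is the value this probability would take for $a=2$ and does not depend on $T$. For $t\ge2$ we have $\mathbb E[x_j(t)^2\mid G]\le(4/9)^{t-2}d^2/4$. By Markov's inequality and a union bound,

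$$\mathbb P\{|x_j(t)|\ge d\text{ for some }t\ge2\mid G\}\le\frac14\sum_{s\ge0}\Big(\frac49\Big)^s=\frac9{20}.$$

Since $\mathbf x(1)\notin S_0$, it follows that $\mathbb P\{\tau=\infty\}\ge11\eta/20$ for every $T\ge2$, and Eq. (3.2) fails. □

## Reference

[1] S. Mirjalili, S. M. Mirjalili, A. Lewis, Grey wolf optimizer, Advances in Engineering Software, 69 (2014) 46-61.

[2] H. Wang, L. Shi, A theoretical framework and some promising findings of grey wolf optimizer, part I, companion paper to [3]; cited as summarized in sections 2 and 4.2 of [3].

[3] H. Wang, L. Shi, A theoretical framework and some promising findings of grey wolf optimizer, part II: global convergence analysis, arXiv preprint, March 2022.

[4] F. J. Solis, R. J.-B. Wets, Minimization by random search techniques, Mathematics of Operations Research, 6.1 (1981) 19-30.

[5] F. van den Bergh, A. P. Engelbrecht, A convergence proof for the particle swarm optimiser, Fundamenta Informaticae, 105.4 (2010) 341-374.

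[6] S. Chen, G.-H. Peng, X.-S. He, X.-S. Yang, The global convergence analysis of the bat algorithm using a Markovian framework and dynamical system theory, arXiv:1903.11971, 2019.

[7] S. Meyn, R. L. Tweedie, Markov Chains and Stochastic Stability, 2nd ed., Cambridge University Press, 2009.

[8] M. Hairer, J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, arXiv:0810.2777, 2008.

[9] A. Chotard, A. Auger, Verifiable conditions for the irreducibility and aperiodicity of Markov chains by analyzing underlying deterministic models, arXiv:1508.01644, 2015.

[10] A. Gissler, S.-C. Wolf, A. Auger, N. Hansen, Irreducibility of nonsmooth state-space models with an application to CMA-ES, arXiv:2409.20107, 2024.
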